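# Mixed variational relation problems with exceptional sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balaj and Luc solved a mixed variational relation problem under three convexity hypotheses, imposed at every point of the decision space and for every finite set of test points. We keep their other assumptions and prove that, on a normal space, the hypotheses concerning $k+1$ test points may fail on any closed set of dimension less than $k$. This bound is optimal on every compact space. Larger exceptional sets are allowed under convexity or acyclicity assumptions on the first relation. On compact metric spaces we allow closed exceptional sets of positive $k$-dimensional measure, for $k\ge1$, subject to a density bound. We also obtain an error estimate whose constants do not depend on the spaces.

*Keywords:* Variational relation; KKM property; Covering dimension; Hausdorff measure; Minimax inequality

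## 1. Introduction

Let $X$ be a nonempty topological space and let $Y,Z$ be nonempty convex subsets of topological vector spaces. All spaces are Hausdorff. Given set-valued maps $P_1,P_2:X\times Y\rightrightarrows Z$, $Q_1,Q_2:X\rightrightarrows Y$ and relations $r_1,r_2$ on $X\times Y\times Z$, Balaj and Luc [1] studied the following instance of the variational relation problem of Luc [2].

**(I)** Find $\bar x\in X$ such that

(i) there is $\bar y\in Q_1(\bar x)$ for which $r_1(\bar x,\bar y,z)$ holds whenever $z\in P_1(\bar x,\bar y)$;

(ii) $r_2(\bar x,y,z)$ holds whenever $y\in Q_2(\bar x)$ and $z\in P_2(\bar x,y)$.

Put
$$W(y)=\{x: r_1(x,y,z)\text{ holds for all }z\in P_1(x,y)\},$$
$$U(x)=\{y: r_2(x,y,z)\text{ holds for all }z\in P_2(x,y)\},$$
and $E=\{x:x\in W(Q_1(x))\}$. We write $\langle Y\rangle$ for the family of nonempty finite subsets of $Y$, and $k_\sigma=|\sigma|-1$ for $\sigma\in\langle Y\rangle$. The map $W$ has the *KKM property* [3] if the sets $\operatorname{cl}\Gamma(y)$ have the finite intersection property whenever $\Gamma:Y\rightrightarrows X$ satisfies $W(\operatorname{co}\sigma)\subseteq\Gamma(\sigma)$ for all $\sigma\in\langle Y\rangle$.

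The main result of Balaj and Luc [1, Theorem 8] gives a solution of (I) under the KKM property of $W$ and two groups of hypotheses. The first group is topological.

- **(T1)** For each $y$, the map $P_2(\cdot,y)$ is lower semicontinuous and $r_2$ is closed in $(x,z)$.
- **(T2)** The values of $Q_2$ are nonempty, its fibers $Q_2^{-1}(y)$ are open, and one fiber has compact complement.
- **(T3)** $E$ is compact.

The second group requires the following convexity conditions at every $x\in X$ and for every $\sigma=\{y_0,\dots,y_k\}\in\langle Y\rangle$. Here $y=\sum t_iy_i$ is an arbitrary convex combination, and indices with $t_i=0$ are discarded.

- **(C1)** If $\sigma\subseteq Q_2(x)$, then $\operatorname{co}\sigma\subseteq Q_1(x)$.
- **(C2)** $\sum t_iP_2(x,y_i)\subseteq P_1(x,y)$.
- **(C3)** If $z_i\in Z$ and $r_1(x,y,\sum t_iz_i)$ holds, then $r_2(x,y_i,z_i)$ holds for some $i$.

Later papers treat other types of relations and systems [4–8], or relax continuity and coercivity for quasi-equilibrium problems [9,10]. As far as we know, their KKM-type hypotheses allow no exceptional sets measured by dimension or volume. Luc, Sarabi and Soubeyran [11] give criteria without convexity, based on finite solvability. Horvath and Lassonde [12] and Montejano [13] obtain intersection theorems from connectivity assumptions on finite unions.

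We ask on how large a set $N_\sigma\subseteq X$ conditions (C1)–(C3) may fail. Suppose that $X$ is normal and that $N_\sigma$ or $W(\operatorname{co}\sigma)$ is closed. We show that it suffices that $N_\sigma$ contain no closed set of dimension at least $k_\sigma$, and that this is optimal on every compact $X$. The sets $N_\sigma$ may vary with $\sigma$ and may cover $X$. On compact metric spaces we go beyond this threshold by means of a density condition.

Exceptional sets of small dimension are familiar from selection theory [14,15] and from the Vietoris–Begle–Sklyarenko theorem (see [16]). Our metric argument comes from the width–volume inequalities of Guth [17] and of Liokumovich, Lishak, Nabutovsky and Rotman [18]. We use Papasoglu's minimal separating sets [19] and the iterated integration by which Nabutovsky [20] improved the constants. What we add to their method is a covering lemma that treats all orders and varying radii simultaneously.

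Section 2 contains intersection theorems for an auxiliary inclusion problem. The main theorem and its optimality are proved in Section 3. Section 4 gives particular cases and examples, and Section 5 deals with the weak form of (I).

## 2. Variational inclusions with exceptional sets

Problem (I) is the following inclusion problem.

**(VI)** Find $\bar x\in E$ with $Q_2(\bar x)\subseteq U(\bar x)$.

As in [1], define
$$P(y)=\big(X\setminus Q_2^{-1}(y)\big)\cup\big(E\cap U^{-1}(y)\big).\tag{1}$$
Suppose that (T2) and (T3) hold and that $U$ has closed fibers. Then the solution set of (VI) is $\bigcap_{y\in Y}P(y)$, and

**(P)** all values of $P$ are closed and one of them is compact.

In this section $P:Y\rightrightarrows X$ is any map satisfying (P), and $W:Y\rightrightarrows X$ is any map.

**Definition 1.** The *defect set* of $\sigma\in\langle Y\rangle$ is
$$\Omega_\sigma=\operatorname{cl}W(\operatorname{co}\sigma)\setminus P(\sigma).$$

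The proof in [1] shows that, under the hypotheses made there, all defect sets are empty.

We denote covering dimension by $\dim$, with $\dim\emptyset=-1$; see [21]. For a subset $N$ of a normal space $X$, its relative dimension is
$$\operatorname{rd}N=\sup\{\dim F:F\subseteq N,\ F\text{ closed in }X\}.$$
A *shrinking* of an open cover $(O_y)_{y\in D}$ is an open cover $(V_y)_{y\in D}$ with $V_y\subseteq O_y$. We write $O_\sigma=\bigcap_{y\in\sigma}O_y$, and likewise $V_\sigma$. For finite $D$, let $\Delta_D$ be the standard simplex in $\mathbb R^D$, with faces $\Delta_\sigma$. For $D\subseteq Y$ and $t\in\Delta_D$, put $b(t)=\sum_{y\in D} t_y\,y$.

**Lemma 1.** *Let $D\in\langle Y\rangle$ and let $(V_y)_{y\in D}$ be an open cover of $X$. In either of the following cases, $F_\sigma\cap V_\sigma\ne\emptyset$ for some $\sigma\in\langle D\rangle$:*

(i) *$F_\sigma=\operatorname{cl}W(\operatorname{co}\sigma)$, where $W$ has the KKM property;*

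(ii) *$F_\sigma=w(\Delta_\sigma)$, where $w:\Delta_D\to X$ is continuous.*

**Proof.** Suppose that all these intersections are empty. In case (i), put $\Gamma(y)=X\setminus V_y$ for $y\in D$ and $\Gamma(y)=X$ otherwise. Then $W(\operatorname{co}\sigma)\subseteq\Gamma(\sigma)$ for all $\sigma\in\langle Y\rangle$, although the closed sets $\Gamma(y)$, $y\in D$, have no common point. In case (ii), the sets $w^{-1}(X\setminus V_y)$ contradict the classical KKM lemma. □

**Lemma 2.** *Let $(O_y)_{y\in D}$ be a finite open cover of a normal space $X$. Let $\sigma\in\langle D\rangle$, and let $F$ be closed with $\operatorname{rd}(F\cap O_\sigma)<k_\sigma$. Then some shrinking $(V_y)$ satisfies $F\cap V_\sigma=\emptyset$.*

**Proof.** Choose a shrinking $(O'_y)$ with $\operatorname{cl}O'_y\subseteq O_y$. The closed set $A=F\cap\bigcap_{y\in\sigma}\operatorname{cl}O'_y$ has dimension less than $k_\sigma$. Hence the cover $(A\cap O'_y)$ of the space $A$ has a shrinking $(G_y)$ in which each point belongs to at most $k_\sigma$ members. The open sets $V_y=O'_y\setminus(A\setminus G_y)$ cover $X$. A point of $F\cap V_\sigma$ would lie in $A$, and therefore in $k_\sigma+1$ of the sets $G_y$. □

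Both the hypothesis and the conclusion of Lemma 2 survive further shrinking. The lemma can thus be applied to finitely many $\sigma$ in succession.

**Theorem 3.** *Let $W$ have the KKM property. If $X$ is normal and $\operatorname{rd}\Omega_\sigma<k_\sigma$ for all $\sigma\in\langle Y\rangle$, then $\bigcap_yP(y)\ne\emptyset$. Normality is unnecessary when all $\Omega_\sigma$ are empty.*

**Proof.** Otherwise, by (P), the sets $O_y=X\setminus P(y)$, $y\in D$, cover $X$ for some finite $D$. With $F_\sigma=\operatorname{cl}W(\operatorname{co}\sigma)$ we have $F_\sigma\cap O_\sigma=\Omega_\sigma$. Apply Lemma 2 to each $\sigma\in\langle D\rangle$ with $\Omega_\sigma\neq\emptyset$. The resulting cover contradicts Lemma 1. □

The next two theorems allow larger defects for the classes of maps that occur in [1, Lemma 7].

**Theorem 4.** *Let $X$ be a convex subset of a topological vector space. Suppose that $W$ has nonempty values, and has either a convex graph, or convex values and open fibers. If no set $W(\operatorname{co}\sigma)\setminus P(\sigma)$ contains an affine simplex of dimension $k_\sigma$, then $\bigcap_yP(y)\neq\emptyset$.*

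**Proof.** Suppose not, and take $D$ and $O_y$ as in the preceding proof. We first find a continuous piecewise affine map $w:\Delta_D\to X$ with $w(t)\in W(b(t))$. If the graph of $W$ is convex, choose the values at the vertices and extend affinely. In the other case, triangulate $\Delta_D$ so finely that the closed star of each vertex $u$ lies in $b^{-1}(W^{-1}(x_u))$ for some $x_u\in X$. Put $w(u)=x_u$ and extend affinely on each simplex.

The set $F_\sigma=w(\Delta_\sigma)$ is a finite union of polytopes contained in $W(\operatorname{co}\sigma)$. By hypothesis, each of these polytopes that meets the open set $O_\sigma$ has dimension less than $k_\sigma$. Apply Lemma 2 in the compact space $w(\Delta_D)$ to every $\sigma\in\langle D\rangle$. This contradicts Lemma 1(ii) for that space. □

Below, $\mathbb F$ is a field, cohomology is Alexander–Spanier cohomology with coefficients in $\mathbb F$, and $H_c^*$ denotes cohomology with compact supports. We use two facts from [22, Chapter 6].

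- If $A$ is closed in a compact space $K$, then $H^*(K,A)\cong H_c^*(K\setminus A)$.
- A continuous surjection of compact spaces with acyclic fibers induces an isomorphism in cohomology (Vietoris–Begle).

**Theorem 5.** *Let $W$ be upper semicontinuous with nonempty compact $\mathbb F$-acyclic values. If $H_c^{k_\sigma}(\Omega_\sigma)=0$ for all $\sigma\in\langle Y\rangle$, then $\bigcap_yP(y)\neq\emptyset$.*

**Proof.** Suppose that $\bigcap_{y\in D}P(y)=\emptyset$ with $D$ finite. For $\sigma\in\langle D\rangle$, the sets
$$F_\sigma=W(\operatorname{co}\sigma),\qquad A_\sigma=F_\sigma\cap P(\sigma),\qquad G_\sigma=\{(t,x):t\in\Delta_\sigma,\ x\in W(b(t))\}$$
are compact and increase with $\sigma$. Each $G_\sigma$ is acyclic by the Vietoris–Begle theorem.

For compact $K$, let $C_*(K)$ be the vector space dual of the Alexander–Spanier cochain complex, augmented by evaluation at the constant $1$. If $A\subseteq K$ is closed, then $C_*(A)$ is a subcomplex, and the homology of the quotient is dual to $H^*(K,A)$. Let $S_*$ be the oriented simplicial chain complex of $\Delta_D$ over $\mathbb F$.

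The acyclic carrier theorem gives an augmentation-preserving chain map $S_*\to C_*(G_D)$ that sends each $\sigma$ into $C_*(G_\sigma)$. Projecting to $X$, we obtain such a map $\psi:S_*\to C_*(F_D)$ with $\psi(\sigma)\in C_*(F_\sigma)$.

By induction on $k=k_\sigma$, we construct $\varphi(\sigma)\in C_k(A_\sigma)$ and $h(\sigma)\in C_{k+1}(F_\sigma)$ with
$$\psi(\sigma)-\varphi(\sigma)=\partial h(\sigma)+h(\partial\sigma).$$
The chain $c=\psi(\sigma)-h(\partial\sigma)$ lies in $C_k(F_\sigma)$, and the induction hypothesis gives $\partial c=\varphi(\partial\sigma)\in C_*(A_\sigma)$. Since $H^k(F_\sigma,A_\sigma)\cong H_c^k(\Omega_\sigma)=0$, we can write $c=\varphi(\sigma)+\partial h(\sigma)$ as required. The resulting $\varphi$ is an augmentation-preserving chain map.

Choose a closed cover $(K_y)_{y\in D}$ of $F_D$ with $K_y\cap P(y)=\emptyset$, and a function $v:F_D\to D$ with $x\in K_{v(x)}$. For alternating simplicial cochains $\alpha$, the formula
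$$(v^\#\alpha)(x_0,\dots,x_k)=\alpha(v(x_0),\dots,v(x_k))$$
defines a cochain map. Its transpose $v_\#:C_*(F_D)\to S_*$ preserves augmentation.

Each $x\in A_\sigma$ lies outside $K_y$ for some $y\in\sigma$, so $v$ omits the value $y$ near $x$. Thus, if $\alpha$ is the cochain dual to $\sigma$, then $v^\#\alpha$ is locally zero on $A_\sigma$. It follows that $\sigma$ has coefficient zero in $v_\#\varphi(\sigma)$. Hence $v_\#\varphi$ has trace zero in every degree. But $\Delta_D$ is acyclic, so the Hopf trace formula gives $1$ for the alternating sum of these traces. □

When $X$ is compact and convex and $W(y)=X$ for all $y$, Theorem 5 is an intersection theorem of the kind found in [12,13]. When all defect sets are empty, it is the known KKM theorem for acyclic maps.

We now turn to defects of positive measure. In a metric space $(X,d)$, let $B(x,\rho)$ denote the closed ball.

**Lemma 6.** *Let $(O_y)_{y\in D}$ be a finite open cover of a metric space $X$. Consider finitely many bounded closed sets $A_i$, together with points $x_i\in A_i$, radii $\rho_i>0$ and integers $k_i\geq1$. Suppose that, for every $i$, the ball $B(x_i,\rho_i)$ lies in some $O_y$ and*
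$$\sum_{l:\ A_l\cap B(x_i,\rho_i)\ne\emptyset}k_l!\left(\frac{\operatorname{diam}A_l}{\rho_l}\right)^{k_l}<1.\tag{2}$$
*Then there is a shrinking in which, for every $i$, each point of $A_i$ belongs to at most $k_i$ members.*

**Proof.** Choose numbers $d_l>\operatorname{diam}A_l$ for which (2) remains true with $d_l$ in place of the diameters. For $j\ge0$, put
$$w_j(l)=k_l!\,\rho_l^{-k_l}\,d_l^{\,k_l-j}.$$

*Step 1: minimal cuts.* Let $S\subseteq X$ be closed. Call a closed set $S'\subseteq S$ a *cut* of $S$ if $S\setminus S'$ is the union of pairwise disjoint sets $G_y\subseteq O_y$, $y\in D$, each open in $S$. The set $S$ is a cut of itself.

Starting from $S_0=X$, choose a cut $S_j$ of $S_{j-1}$ that minimizes $\sum_{l\in I_j}w_j(l)$, where $I_j=\{l:A_l\cap S_j\neq\emptyset\}$. A minimizer exists because this sum takes only finitely many values.

*Step 2: $A_i\cap S_{k_i}=\emptyset$ for every $i$.* Fix $i$ and put $r(x)=d(x,x_i)$. Let $a_l$ and $b_l$ be the infimum and supremum of $r$ on $A_l$, so that $b_l-a_l\le d_l$. For $0<t\le\rho_i$, define
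$$m_j(t)=\sum_{l\in I_j,\ a_l<t}w_j(l).$$
For $j\geq1$, the set
$$S'=(S_j\cap\{r\ge t\})\cup(S_{j-1}\cap\{r=t\})$$
is a cut of $S_{j-1}$. To see this, intersect the pieces of $S_{j-1}\setminus S_j$ with $\{r>t\}$. Then add $S_{j-1}\cap\{r<t\}$ to a piece whose index $y$ satisfies $B(x_i,\rho_i)\subseteq O_y$.

If $b_l<t$, then $A_l$ misses $S'$. If $A_l$ meets $S'$ but not $S_j$, then $l\in I_{j-1}$ and $a_l\le t\le b_l$. Minimality therefore gives
$$\sum_{l\in I_j,\ b_l<t}w_j(l)\le\sum_{l\in I_{j-1}\setminus I_j,\ a_l\le t\le b_l}w_j(l).$$
Adding to both sides the terms with $l\in I_j$ and $a_l<t\le b_l$, we get
$$m_j(t)\le\sum_{l\in I_{j-1},\ a_l\le t\le b_l}w_j(l).$$
Integrate over $0<t\le s$. An index $l$ contributes only if $a_l<s$, and it contributes at most $d_lw_j(l)=w_{j-1}(l)$. Hence
$$\int_0^sm_j(t)\,dt\le m_{j-1}(s)\qquad(0<s\le\rho_i).\tag{3}$$
If $A_i$ met $S_{k_i}$, then $m_{k_i}(t)\ge k_i!\,\rho_i^{-k_i}$ on $(0,\rho_i]$. Applying (3) $k_i$ times would give $m_0(\rho_i)\ge1$, contrary to (2).

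*Step 3: the shrinking.* Let $G_y^j$ be the pieces of $S_{j-1}\setminus S_j$. With the convention $d(x,\emptyset)=\infty$, put
$$\widetilde G_y^j=\{x\in X:d(x,G_y^j)<d(x,S_{j-1}\setminus G_y^j)\}.$$
For fixed $j$, these sets are open and pairwise disjoint, and $G_y^j\subseteq\widetilde G_y^j$. By Step 2, the closed set $L_j=\bigcup_{k_i\le j}A_i$ misses $S_j$. Let $n=\max_ik_i$ and define the open sets
$$V_y=O_y\cap\Big[(X\setminus L_n)\cup\bigcup_{j=1}^n\big(\widetilde G_y^j\setminus L_{j-1}\big)\Big].$$
They cover $S_n$ and each $S_{j-1}\setminus S_j$ with $j\le n$, so they cover $X$. A point of $A_i$ can belong to $V_y$ only through a term with $j\le k_i$, and each such $j$ accounts for at most one $y$. □

For $k\ge1$, let $\mathcal H^k_\infty(N)$ be the infimum of $\sum_l(\operatorname{diam}A_l)^k$ over countable covers $(A_l)$ of $N$. Let $\mathcal H^k$ be Hausdorff outer measure with the same normalization. Define the *residual*
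$$\lambda(x)=\sup_{y\in Y}d(x,P(y)),$$
which vanishes exactly on $\bigcap_yP(y)$. Given sets $N_\sigma\subseteq X$ and $D\in\langle Y\rangle$, put
$$M_k(D)=\bigcup\{N_\sigma:\sigma\in\langle D\rangle,\ k_\sigma=k,\ \operatorname{rd}N_\sigma\ge k\}.$$
Thus sets that are small in the sense of Theorem 3 are not counted.

**Theorem 7.** *Let $X$ be a compact metric space and let $W$ have the KKM property. Suppose that $\Omega_\sigma\subseteq N_\sigma$ for all $\sigma$, and that $N_\sigma=\emptyset$ when $\sigma$ is a singleton.*

(i) *If $\rho>0$ and $\sum_{k\ge1}k!\,\rho^{-k}\,\mathcal H_\infty^k(M_k(D))<1$ for all $D\in\langle Y\rangle$, then $\min_X\lambda\le\rho$.*

(ii) *Suppose that, for all $D\in\langle Y\rangle$ and all $x$ with $\lambda(x)>0$,*
$$\sum_{k\ge1}k!\left(\frac6{\lambda(x)}\right)^k\mathcal H^k\Big(M_k(D)\cap B\big(x,\tfrac12\lambda(x)\big)\Big)\le1.\tag{4}$$
*Then $\bigcap_yP(y)\ne\emptyset$.*

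**Proof.** Lemma 1 with $D=\{y\}$ shows that $W(y)\ne\emptyset$. Also $W(y)\subseteq P(y)$, since $\Omega_{\{y\}}=\emptyset$. So $\lambda$ is finite and $1$-Lipschitz.

Suppose that the conclusion fails. Put $\rho(x)=\rho$ in case (i) and $\rho(x)=\frac25\lambda(x)$ in case (ii). In both cases $\rho(\cdot)$ is continuous and $0<\rho(x)<\lambda(x)$ on $X$. By compactness, there are $D\in\langle Y\rangle$ and $\varepsilon>0$ with
$$\max_{y\in D}d(x,P(y))>\rho(x)+\varepsilon\qquad(x\in X).$$
Every ball $B(x,\rho(x))$ therefore lies in one of the open sets $O_y=\{x':d(x',P(y))>\varepsilon\}$, $y\in D$.

Put $F_\sigma=\operatorname{cl}W(\operatorname{co}\sigma)$. Let $K_k$ be the union of the sets $F_\sigma\cap\bigcap_{y\in\sigma}\operatorname{cl}O_y$ over those $\sigma$ that are counted in $M_k(D)$. Then $K_k$ is a compact subset of $M_k(D)$, and it is empty for $k\ge|D|$.

It suffices to cover each $K_k$ by finitely many nonempty closed sets $A_i$, labelled $k_i=k$, so that (2) holds for some $x_i\in A_i$ and $\rho_i=\rho(x_i)$. Indeed, Lemma 6 then gives a shrinking with $F_\sigma\cap V_\sigma=\emptyset$ for all counted $\sigma$. Lemma 2 achieves the same for the remaining $\sigma\in\langle D\rangle$, and this contradicts Lemma 1.

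In case (i), take open covers of the sets $K_k$ that nearly attain $\mathcal H_\infty^k(K_k)$. Pass to finite subcovers and take closures. The sum in (2) is then less than $1$ even when taken over all indices.

In case (ii), let $\eta=\frac1{20}\min_X\lambda$. Partition each $K_k$ into finitely many Borel pieces of diameter at most $\eta$, and let $q$ be the total number of pieces. By (4), each piece $K'$ of $K_k$ has finite $\mathcal H^k$-measure. Given $\gamma>0$, cover $K'$ by open sets that meet $K'$, have diameter at most $\eta$, and satisfy $\sum\operatorname{diam}^k\le\mathcal H^k(K')+\gamma$. Extract a finite subcover of each $K_k$, take closures, and choose the points $x_i$ arbitrarily.

If $A_l$ meets $B(x_i,\rho_i)$, then $A_l$ and its piece lie in
$$B(x_i,\rho_i+2\eta)\subseteq B\big(x_i,\tfrac12\lambda(x_i)\big).$$
In particular $\lambda(x_l)\ge\frac12\lambda(x_i)$, so $\rho_l\ge\frac15\lambda(x_i)$. The sum in (2) is therefore at most
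$$\sum_{1\le k<|D|}k!\left(\frac5{\lambda(x_i)}\right)^k\Big[\mathcal H^k\Big(K_k\cap B\big(x_i,\tfrac12\lambda(x_i)\big)\Big)+q\gamma\Big]\le\frac56+c\gamma,$$
where $c$ depends on neither $i$ nor $\gamma$. A sufficiently small $\gamma$ gives (2). □

## 3. Existence of solutions to the mixed problem

From now on, $W$ and $U$ are the maps of Section 1 and $P$ is given by (1).

**Definition 2.** Sets $N_\sigma\subseteq X$, $\sigma\in\langle Y\rangle$, are *exceptional sets* for (I) if (C1)–(C3) hold for $\sigma$ at every $x\notin N_\sigma$.

**Lemma 8.** *Assume* (T1)–(T3), *and let $N_\sigma$ be exceptional sets. Then* (P) *holds and*
$$W(\operatorname{co}\sigma)\setminus P(\sigma)\subseteq N_\sigma.\tag{5}$$
*If $N_\sigma$ or $W(\operatorname{co}\sigma)$ is closed, then $\Omega_\sigma\subseteq N_\sigma$.*

**Proof.** Fix $y$. If $r_2(x,y,z)$ fails for some $z\in P_2(x,y)$, then it fails on a product neighborhood of $(x,z)$. By lower semicontinuity, $y\notin U(x')$ for all $x'$ near $x$. So $U$ has closed fibers, and (P) follows.

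Let $x\in W(y)$ with $y=\sum t_iy_i\in\operatorname{co}\sigma$, and suppose that $x\notin P(\sigma)\cup N_\sigma$. By (1), $\sigma\subseteq Q_2(x)$. Then (C1) gives $y\in Q_1(x)$, so $x\in E$. By (1) again, no $y_i$ belongs to $U(x)$. Choose $z_i\in P_2(x,y_i)$ for which $r_2(x,y_i,z_i)$ fails. By (C2), the point $z=\sum t_iz_i$ lies in $P_1(x,y)$, and so $r_1(x,y,z)$ holds. This contradicts (C3) and proves (5).

Finally, $P(\sigma)$ is closed, so $\Omega_\sigma$ lies in the closure of the left side of (5). It equals that left side when $W(\operatorname{co}\sigma)$ is closed. □

For a compact space $K$, the inequality $\dim_{\mathbb F}K<k$ means that $H^j(K,A)=0$ for all closed $A\subseteq K$ and all $j\ge k$. Our main result is the following.

**Theorem 9.** *Assume* (T1)–(T3), *and let $N_\sigma$ be exceptional sets for* (I). *Then* (I) *has a solution in each of the following cases, where conditions involving $\sigma$ are required for all $\sigma\in\langle Y\rangle$.*

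(a) *$W$ has the KKM property, $N_\sigma$ or $W(\operatorname{co}\sigma)$ is closed, $X$ is normal, and $\operatorname{rd}N_\sigma<k_\sigma$. Normality may be omitted if all $N_\sigma$ are empty.*

(b) *$X$ is a convex subset of a topological vector space. The map $W$ has nonempty values, and has either a convex graph, or convex values and open fibers. The set $N_\sigma$ contains no affine simplex of dimension $k_\sigma$.*

(c) *$W$ is upper semicontinuous with nonempty compact $\mathbb F$-acyclic values, and $\dim_{\mathbb F}K<k_\sigma$ for every compact $K\subseteq N_\sigma$.*

(d) *$W$ has the KKM property, $N_\sigma$ or $W(\operatorname{co}\sigma)$ is closed, $X$ is a compact metric space, $N_\sigma=\emptyset$ for singletons, and* (4) *holds for all $D\in\langle Y\rangle$ and all $x$ with $\lambda(x)>0$.*

**Proof.** The solutions of (I) are the points of $\bigcap_yP(y)$. By Lemma 8, cases (a), (b) and (d) follow from Theorems 3, 4 and 7(ii), respectively.

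In case (c), $W(\operatorname{co}\sigma)$ is compact, so $\Omega_\sigma$ is a locally compact subset of $N_\sigma$. The group $H_c^{k_\sigma}(\Omega_\sigma)$ is the direct limit of the groups
$$H_c^{k_\sigma}(G)\cong H^{k_\sigma}(\operatorname{cl}G,\operatorname{cl}G\setminus G),$$
where $G$ runs over the relatively compact open subsets of $\Omega_\sigma$. These groups vanish by hypothesis, and Theorem 5 applies. □

Taking every $N_\sigma$ empty in (a) gives [1, Theorem 8]. Conditions (i) and (ii) of [1, Lemma 7] yield a map $W$ as in (b). Condition (iii) of that lemma yields a map as in (c), for every field.

The bounds in (a) and (b) cannot be relaxed, even for a single $\sigma$.

**Proposition 10.** *Let $X$ be compact, let $k\ge1$, and let $F\subseteq X$ be closed with $\dim F\ge k$. There is a problem* (I) *on $X$ without solutions such that:*

(i) *conditions* (T1)–(T3) *hold, and $W$ has a closed graph and the KKM property;*

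(ii) *one may take $N_\sigma=F$ for one set $\sigma$ of $k+1$ points, and $N_\sigma=\emptyset$ for all other $\sigma$.*

*If $X$ is convex and $F$ is an affine $k$-simplex, then $W$ may be taken single-valued and affine.*

**Proof.** Let $Y$ be the standard $k$-simplex, with vertices $e_0,\dots,e_k$. By Alexandroff's theorem [21], there is an essential map $p=(p_0,\dots,p_k):F\to Y$. This means that $p$ is continuous and that no continuous map $F\to\partial Y$ agrees with $p$ on $p^{-1}(\partial Y)$. If $F$ is a $k$-simplex, take an affine bijection.

Let $Z=\{0\}$ and $P_1=P_2\equiv Z$. Let $r_2$ always hold, and let $r_1(x,y,0)$ mean that $x\in F$ and $p(x)=y$. Thus $W=p^{-1}$. For $x\in F$, put
$$Q_1(x)=Y\setminus\{p(x)\},\qquad Q_2(x)=\{e_i:p_i(x)<1/k\}.$$
For $x\notin F$, put $Q_1(x)=Y$ and $Q_2(x)=\{e_0,\dots,e_k\}$.

Then $E=\emptyset$, so there is no solution. Conditions (T1)–(T3), (C2) and (C3) hold. If $x\in F$ and $\sigma\subseteq Q_2(x)$ has at most $k$ points, then $\sum_{e_i\in\sigma}p_i(x)<1$, so $p(x)\notin\operatorname{co}\sigma$. Hence (C1) can fail only for $\sigma=\{e_0,\dots,e_k\}$ and $x\in F$.

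It remains to verify the KKM property. Suppose that $W(\operatorname{co}\sigma)\subseteq\Gamma(\sigma)$ for all $\sigma$, while $\bigcap_{y\in D}\operatorname{cl}\Gamma(y)=\emptyset$ for some finite $D$. Take a partition of unity $(\kappa_y)_{y\in D}$ on $F$ with $\kappa_y=0$ on $F\cap\Gamma(y)$, and put $f(x)=\sum\kappa_y(x)y$.

If $f(x)=p(x)$, then $x\in\Gamma(y)$ for some $y$ with $\kappa_y(x)>0$, which is impossible. By compactness, we may move $f$ slightly into the relative interior of $Y$ and still have $f\ne p$ everywhere. Send $x$ to the point where the ray from $f(x)$ through $p(x)$ meets $\partial Y$. This continuous map contradicts the essentiality of $p$. □

**Remark 1.** The closedness requirement in (a) cannot be dropped. Let $X=Y=[0,1]$, $W(0)=\{0\}$, $W(1)=\{1\}$, and $W(y)=\mathbb Q\cap X$ otherwise. Since $X$ is connected, $W$ has the KKM property. Take $Z,P_1,P_2,r_2$ as above and $Q_2(x)=\{0,1\}\setminus\{x\}$. Let $Q_1(x)=Q_2(x)$ for rational $x$, and $Q_1(x)=Y$ otherwise. Only (C1) fails, and only for $\sigma=\{0,1\}$ and rational $x$. Yet $E=\emptyset$.

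**Remark 2.** Theorems 3–5 exploit the freedom in $W$ that distinguishes the mixed problem. If $W$ is the identity, they reduce to Fan's KKM lemma. Indeed, a minimal $\sigma$ with $\Omega_\sigma\neq\emptyset$ is then affinely independent, and $\Omega_\sigma$ is an open subset of the relative interior of $\operatorname{co}\sigma$. Theorem 7 allows nonempty defect sets even for the identity, as Example 14 shows.

## 4. Some particular cases

**Corollary 11.** *Assume* (T1)–(T3), *and let $W$ have the KKM property. Then* (I) *has a solution under either of the following hypotheses.*

(i) *$X$ is normal with $\dim X\le n$, and* (C1)–(C3) *hold at every $x$ for all sets of at most $n+1$ points.*

(ii) *$X$ is a metric space and $W$ has a closed graph. Conditions* (C1)–(C3) *hold everywhere for singletons and, for each other $\sigma$, at $\mathcal H^{k_\sigma}$-almost every $x$.*

**Proof.** Apply Theorem 9(a). For (i), take $N_\sigma=\emptyset$ if $k_\sigma\le n$ and $N_\sigma=X$ otherwise. For (ii), use Szpilrajn's theorem that a metric space of zero $\mathcal H^k$-measure has dimension less than $k$ [23, Chapter VII]. □

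No restriction is placed here on the dimensions of $Y$ and $Z$.

**Example 12.** Let $X=[0,1]$ and let $Y$ be the standard triangle, with points $y=(u_0,u_1,u_2)$. Take $Z=\{0\}$, $P_1=P_2\equiv Z$ and $Q_1=Q_2\equiv Y$. Define
$$r_1(x,y,0)\iff x=27u_0u_1u_2,\qquad r_2(x,y,0)\iff x\le27\big(1-\max_iu_i\big).$$
The map $W$ is single-valued and continuous, and $E=X$.

If $r_2(x,\cdot,0)$ fails at two points, then some coordinate is less than $x/27$ at both of them. So $r_1(x,\cdot,0)$ fails on the segment joining them, and Corollary 11(i) applies with $n=1$. The unique solution is $\bar x=0$. For the three vertices of $Y$, condition (C3) fails at every $x>0$, so [1, Theorem 8] does not apply.

Theorem 7 also gives a minimax inequality of Ky Fan type, in which quasiconcavity is replaced by an error term.

**Corollary 13.** *Let $X$ be a compact metric space, and let $W:Y\rightrightarrows X$ have a closed graph and the KKM property. Let $f:X\times Y\to\mathbb R$ be $L$-Lipschitz in $x$, with $L>0$, and suppose that $f(x,y)\le0$ whenever $x\in W(y)$. Put*
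$$N_k=\Big\{x:\ x\in W(\operatorname{co}\sigma)\text{ and }\min_{y\in\sigma}f(x,y)>0\text{ for some }\sigma\text{ with }k_\sigma=k\Big\}.$$
*Then*
$$\min_{x\in X}\ \sup_{y\in Y}f(x,y)\le2L\,\sup_{k\ge1}\big(k!\,\mathcal H_\infty^k(N_k)\big)^{1/k}.$$

**Proof.** Let $s$ be the supremum on the right, which we may assume finite. Use Theorem 7(i) with $P(y)=\{x:f(x,y)\le0\}$ and $N_\sigma=\Omega_\sigma$. The sets $W(\operatorname{co}\sigma)$ are closed, so $\Omega_\sigma\subseteq N_{k_\sigma}$, and $N_0=\emptyset$. For $\rho>2s$, the sum in that theorem is at most $\sum_{k\ge1}(s/\rho)^k<1$. Hence $\min_X\lambda\le2s$. Finally, $f(x,y)\le L\,d(x,P(y))\le L\lambda(x)$. □

We do not claim that the numerical constants in Theorem 7 and Corollary 13 are optimal.

**Example 14.** Let $X=Y=[0,1]$ and $J=(0.49,0.51)$. Take $Z=\{0\}$, $P_1=P_2\equiv Z$ and $Q_1=Q_2\equiv Y$. Let $r_1$ mean $x=y$. Let $r_2$ fail exactly when $y=0$ and $x>0$, or when $y=1$ and $x\in J$.

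We may take $N_\sigma=J$ if $\{0,1\}\subseteq\sigma$, and $N_\sigma=\emptyset$ otherwise. Here $\lambda(x)=x$, and only $k=1$ contributes to (4). The sum vanishes for $x<0.32$ and is at most $0.12/x<1$ for $x\geq0.32$. Thus Theorem 9(d) applies, although the defect set $\Omega_{\{0,1\}}=J$ is a nonempty open set.

## 5. The weak mixed problem

Balaj and Luc also consider the following problem.

**(II)** Find $\bar x\in X$ such that

(i) there are $\bar y\in Q_1(\bar x)$ and $\bar z\in P_1(\bar x,\bar y)$ for which $r_1(\bar x,\bar y,\bar z)$ holds;

(ii) for each $y\in Q_2(\bar x)$ there is $z\in P_2(\bar x,y)$ for which $r_2(\bar x,y,z)$ holds.

Replace "for all $z$" by "for some $z$" in the definitions of $W$ and $U$, and define $E$, $P$ and $\lambda$ accordingly. Replace (T1) and (C2) by the following conditions.

- **(T1′)** For each $y$, the map $P_2(\cdot,y)$ is upper semicontinuous with compact values and $r_2$ is closed in $(x,z)$.
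- **(C2′)** $P_1(x,y)\subseteq\sum t_iP_2(x,y_i)$.

**Theorem 15.** *Assume* (T1′), (T2) *and* (T3). *Suppose that* (C1), (C2′) *and* (C3) *hold for each $\sigma$ at every $x\notin N_\sigma$. Then* (II) *has a solution in each of the cases* (a)–(d) *of Theorem 9.*

**Proof.** It is enough to establish Lemma 8 for the new maps. Fix $y$, and suppose that $r_2(x,y,z)$ fails for every $z$ in the compact set $P_2(x,y)$. Then it fails on a product neighborhood of $\{x\}\times P_2(x,y)$. By upper semicontinuity, $y\notin U(x')$ for all $x'$ near $x$. So $U$ has closed fibers and (P) holds.

Let $x\in W(y)$ with $y=\sum t_iy_i\in\operatorname{co}\sigma$, and suppose that $x\notin P(\sigma)\cup N_\sigma$. As before, (C1) gives $x\in E$, and no $y_i$ belongs to $U(x)$. Choose $z\in P_1(x,y)$ for which $r_1(x,y,z)$ holds. By (C2′), $z=\sum t_iz_i$ with $z_i\in P_2(x,y_i)$. Then (C3) gives $y_i\in U(x)$ for some $i$, a contradiction. This proves (5), and the remaining arguments are unchanged. □

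With all $N_\sigma$ empty, case (a) gives [1, Theorem 14].
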